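\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsmath,mathrsfs}
\numberwithin{equation}{section}
\newcommand{\G}{\mathscr G}
\newcommand{\A}{\mathscr A}
\newcommand{\toD}{\stackrel{D}{\longrightarrow}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{A Short Proof of a Corrected Oracle Theorem for Partially Heterogeneous Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, the main theorem of Lin, Lu and Lin (2017), on the asymptotic normality of pairwise fusion estimators, is corrected and given a short proof. We assume covariates of fixed dimension with certain moments up to order four, uniformly integrable squared errors, heterogeneous coefficients with bounded empirical variance, diverging subgroup sizes, and a tuning parameter in an explicit range. Then, with probability tending to one, the oracle estimator is a strict local minimizer of the fusion criterion, and its standardized linear combinations are asymptotically normal. The number of subgroups may diverge. The proof uses one algebraic identity, second moments and Lindeberg's theorem. The original statement is false as printed: counterexamples show that the minimizer must be a local one, that the separation condition needs a margin, and that the covariance formula must be changed.

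\medskip
{\it Key words:} Heterogeneous regression, pairwise fusion, oracle property, local minimizer, asymptotic normality.
\end{abstract}

\section{Introduction}

Customers react differently to the same product, and patients to the same treatment. A regression for such data should let some effects vary between individuals while others remain common. For this purpose Lin, Lu and Lin (2017), hereafter LLL, studied the partially heterogeneous linear model
\begin{equation}\label{model}
Y_i=X_i^T\beta+Z_i^T\theta_i+\epsilon_i,\qquad i=1,\dots,n.
\end{equation}
Throughout, the triples $(X_i,Z_i,\epsilon_i)$ are independent, each $(X_i,Z_i)$ is a copy of a fixed random vector $(X,Z)\in R^{d_X}\times R^{d_Z}$, and $E[\epsilon_i|X_i,Z_i]=0$, $E[\epsilon_i^2|X_i,Z_i]=\sigma^2>0$. The $\theta_i$ are nonrandom and may depend on $n$. LLL estimate $\beta$ by least squares and then cluster the individuals with the minimax concave penalty (MCP) of Zhang (2010). Their theory culminates in their Theorem 3.5, the asymptotic normality of the resulting pairwise fusion estimators. It is built on their Theorem 3.1, which concerns the least squares step.

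The existing proof has two demanding parts. The first is a uniform bound on the oracle estimator, obtained from sub-Gaussian inequalities, a bound on Mills' ratio and a nonuniform remainder estimate in the central limit theorem. The second, the passage from the oracle to the penalized estimator, is referred to the proof of Theorem 2 of Ma and Huang (2017). That argument has two stages: a competitor is compared with its projection onto the vectors that are constant on subgroups, and the projection is compared with the oracle. The same scheme is found in Ke et al.\ (2015) and, recently, in Xu et al.\ (2026).

In the present paper both parts are replaced by direct calculations. Our proof has the following features.
\begin{itemize}
\item Local minimality is read off from one exact expansion of the criterion. No projection, reduced criterion or neighborhood of the true parameter is needed.
\item One second-moment bound controls both the spread within subgroups and the distances between them. No exponential inequality or rate of normal approximation is used.
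\item The leading term of the statistic has coefficients that are constant on subgroups. Hence no observation carries more than a fraction $1/m$ of its variance, where $m$ is the smallest subgroup size. This gives Lindeberg's condition for any number of subgroups.
\end{itemize}

We stress that what we prove is a corrected statement, because the printed one is false. First, the estimator has to be understood as a suitable local minimizer, as it is in Ma and Huang (2017). Second, the distance between subgroups has to exceed the point where the MCP becomes flat by a small margin. Third, the covariance matrix has to be replaced. The need for each change is shown in a model satisfying all the conditions of LLL. We also make explicit the dependence on the size of the $\theta_i$, which their tail bounds treat as bounded. Arbitrary linear combinations and a diverging number of subgroups are retained, and three of their six conditions are dropped; see Remark 3.2.

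The ingredients have precedents. Writing centered residuals as averages of pairwise differences is a device of Ma and Huang (2017), and it underlies the recovery conditions for convex clustering of Panahi et al.\ (2017) and Sun et al.\ (2021). Shin and Park (2026) verify local minimality by a single expansion for a variable selection penalty. Our treatment of least squares uses the partialling out of Frisch and Waugh (1933), and our central limit argument is the classical one for weighted sums (Eicker, 1963; H\'ajek and \v{S}id\'ak, 1967). The difference between local and global oracle properties for fusion penalties was pointed out by Stokell et al.\ (2021).

Section 2 recalls the estimators. Section 3 states the results, with the two theorems numbered as their counterparts in LLL. Section 4 contains the counterexamples, and the results of Section 3 are proved in the appendix.

\section{Methodology}

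\subsection{Parameter estimation}

For $\A\subset\{1,\dots,n\}$, a bar with subscript $\A$ denotes the average over $i\in\A$, and a bar alone the average over all $i$. The norm $\|\cdot\|$ is Euclidean (Frobenius for matrices), and $x_n\gg y_n$ means $x_n/y_n\to\infty$. The estimator $\widehat\beta$ of LLL is the coefficient of $X$ in the least squares regression of $Y$ on $(X,Z)$:
\[
\widehat\beta=\Big(\overline{XX^T}-\overline{XZ^T}(\overline{ZZ^T})^{-1}\overline{ZX^T}\Big)^{-1}
\Big(\overline{XY}-\overline{XZ^T}(\overline{ZZ^T})^{-1}\overline{ZY}\Big).
\]
They estimate the subgroup-average $\overline\theta_\A$ by
\[
\widehat{\overline\theta}_\A=\big((\overline{ZZ^T})_\A\big)^{-1}\big((\overline{ZY})_\A-(\overline{ZX^T})_\A\widehat\beta\big).
\]
An estimator may be given any value when a matrix to be inverted is singular. Put
\[
\Sigma=E[ZZ^T],\quad M=E[ZX^T],\quad U=X-M^T\Sigma^{-1}Z,\quad \Omega=E[UU^T],
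\]
and define $U_i$ likewise. Note that $E[UZ^T]=0$. We use the following conditions.
\begin{itemize}
\item[{\it A1}.] $E\|X\|^2$, $E[\|X\|^2\|Z\|^2]$ and $E\|Z\|^4$ are finite, $\Sigma$ and $\Omega$ are nonsingular, and the $\epsilon_i^2$ are uniformly integrable.
\item[{\it A2}.] The deviations $d_i=\theta_i-\overline\theta$ satisfy $\sum_{i=1}^n\|d_i\|^2=O(n)$.
\end{itemize}

\subsection{Classification}

For classification, a subgroup structure is assumed.
\begin{itemize}
\item[{\it A3}.] There is a partition $\G_1,\dots,\G_k$ of $\{1,\dots,n\}$ such that $\theta_i=\theta_j^0$ for $i\in\G_j$. The sizes $m_j=|\G_j|$ satisfy $m=\min_jm_j\to\infty$. The number $k$ may depend on $n$.
\end{itemize}
Let $\alpha_j^0=\Sigma\theta_j^0$ and $R_i=Z_i(Y_i-X_i^T\widehat\beta)$. The fusion criterion of LLL, a function of $\alpha=(\alpha_1,\dots,\alpha_n)$, is
\[
Q(\alpha)=\frac12\sum_{i=1}^n\|R_i-\alpha_i\|^2+\sum_{i<l}p(\|\alpha_i-\alpha_l\|_1).
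\]
Here $p$ is the MCP with a fixed $\gamma>1$ and a nonrandom $\lambda=\lambda_n>0$:
\[
p(t)=\lambda t-\frac{t^2}{2\gamma}\quad(0\le t\le\gamma\lambda),\qquad p(t)=\frac{\gamma\lambda^2}{2}\quad(t\ge\gamma\lambda).
\]
The oracle estimator $\widehat\alpha^o$, which uses the partition, is given by $\widehat\alpha_i^o=\overline R_{\G_j}$ for $i\in\G_j$.

\section{Theoretical properties}

All the limit laws are expressed through the centered vectors
\[
\zeta_i=\Omega^{-1}U_i(\epsilon_i+Z_i^Td_i),\qquad
\xi_i(t)=Z_i\epsilon_i+(Z_iZ_i^T-\Sigma)t,\qquad \xi_i=\xi_i(\theta_i).
\]
The covariance matrix of $\sqrt n\,\overline\zeta$ is
\[
V_n=\Omega^{-1}(\Psi_n+\sigma^2\Omega)\Omega^{-1},\qquad \Psi_n=\frac1n\sum_{i=1}^nE[UU^T(Z^Td_i)^2].
\]
We begin with the least squares step, for which no subgroup structure is required.

\medskip
\noindent{\bf Theorem 3.1.} {\it Assume A1, A2 and $\max_i\|d_i\|^2=o(n)$. Then
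\[
V_n^{-1/2}\sqrt n(\widehat\beta-\beta)\toD N(0,I).
\]
Let further $\A$ be nonrandom with $|\A|\to\infty$, and let $t_i=\theta_i-\overline\theta_\A$ satisfy $\sum_{i\in\A}\|t_i\|^2=O(|\A|)$ and $\max_{i\in\A}\|t_i\|^2=o(|\A|)$. Then
\[
\Pi_n^{-1/2}\sqrt{|\A|}\,\big(\widehat{\overline\theta}_\A-\overline\theta_\A\big)\toD N(0,I),
\]
where $\Pi_n$ is the covariance matrix of}
\[
J_n=\sqrt{|\A|}\,\Sigma^{-1}\Big(\frac1{|\A|}\sum_{i\in\A}\xi_i(t_i)-M\overline\zeta\Big).
\]

\noindent{\bf Remark 3.1.} {\it The conditions on the maxima are not stated by LLL. They hold for bounded $\theta_i$, and the first also follows from A2 and A3, since $m\max_i\|d_i\|^2\le\sum_i\|d_i\|^2$. Without such a condition the limit need not be normal; see Example 1.}

\medskip
We turn to the pairwise fusion estimators. Three lemmas are needed, none of which depends on Theorem 3.1. The first linearizes $\widehat\beta$.

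\medskip
\noindent{\bf Lemma 3.2.} {\it Under A1 and A2, $\widehat\beta-\beta=\overline\zeta+o_p(n^{-1/2})=O_p(n^{-1/2})$.}

\medskip
The second is a central limit theorem for the linear terms that arise.

\medskip
\noindent{\bf Lemma 3.3.} {\it Assume A1. Let $L_i=(c_i^TZ_i+g_i^TU_i)\epsilon_i+f_i$, where $f_i$ is a linear combination of the entries of $Z_iZ_i^T-\Sigma$ and $U_iZ_i^T$. All coefficients are nonrandom and may depend on $i$ and $n$. Put $s_i^2=\Var L_i$ and $s^2=\sum_{i=1}^ns_i^2$. Then $s^2\ge\sigma^2\sum_ic_i^T\Sigma c_i$. If $s>0$ and $\max_is_i^2/s^2\to0$, then $s^{-1}\sum_iL_i\toD N(0,1)$.}

\medskip
The third is deterministic, and holds for any vectors $R_i$ and any partition.

\medskip
\noindent{\bf Lemma 3.4.} {\it Suppose that $\|R_i-R_l\|_\infty<m_j\lambda$ whenever $i,l\in\G_j$, and that $\|\overline R_{\G_j}-\overline R_{\G_{j'}}\|_1>\gamma\lambda$ whenever $j\ne j'$. Then, for all sufficiently small $h=(h_1,\dots,h_n)$,}
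\[
Q(\widehat\alpha^o+h)\ge Q(\widehat\alpha^o)+\frac12\sum_{i=1}^n\|h_i\|^2.
\]

To state the main theorem, write
\[
b_n=\min_{j\ne j'}\|\alpha_j^0-\alpha_{j'}^0\|_1,\qquad r_n=(1+\|\overline\theta\|)\frac{\sqrt n}{m},
\]
with $b_n=\infty$ if $k=1$. Let $\Gamma_n$ be the covariance matrix of the vector with blocks $\sqrt{m_j}(\overline\xi_{\G_j}-M\overline\zeta)$, $j=1,\dots,k$. By independence, its $(j,j')$ block is
\begin{equation}\label{Gamma}
1_{\{j=j'\}}\big(\sigma^2\Sigma+\Cov(ZZ^T\theta_j^0)\big)
+\frac{\sqrt{m_jm_{j'}}}{n}\big(MV_nM^T-B_jM^T-MB_{j'}^T\big),
\end{equation}
where $B_j=E[\xi_i\zeta_i^T]=E[ZU^T(Z^T\theta_i)(Z^Td_i)]\Omega^{-1}$ for any $i\in\G_j$.

\medskip
\noindent{\bf Theorem 3.5.} {\it Assume A1--A3, $\lambda\gg r_n$ and $b_n-\gamma\lambda\gg r_n$.

(i) With probability tending to one, $\widehat\alpha^o$ is a strict local minimizer of $Q$, and its clusters are exactly $\G_1,\dots,\G_k$.

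(ii) Let $\widetilde\alpha_j$ be the value of this local minimizer on $\G_j$, defined arbitrarily on the exceptional event. For any nonrandom nonzero ${\bf a}_n=(a_1^T,\dots,a_k^T)^T\in R^{kd_Z}$,}
\[
({\bf a}_n^T\Gamma_n{\bf a}_n)^{-1/2}\sum_{j=1}^k\sqrt{m_j}\,a_j^T(\widetilde\alpha_j-\alpha_j^0)\toD N(0,1).
\]

\noindent{\bf Remark 3.2.} {\it (1) LLL work under six conditions, C1--C6. Our A3 is their C1. The moments in A1 are those implicit in their Theorem 3.1 and in the matrices of their C2, and A2 replaces the convergence required in C2 by boundedness. Uniform integrability is weaker than their sub-Gaussian condition C4. Their C3 (normalization of the design), C5 (higher moments) and C6 (rates for the $m_j$) are not used.

(2) Their tuning conditions are $\lambda\gg\phi_n=\sqrt{n\log n}/m$ and $b_n>\gamma\lambda$. If $\overline\theta$ is bounded, then $r_n=o(\phi_n)$. Theorem 3.5 then covers every such $\lambda$ with $\gamma\lambda\le b_n-\phi_n$, and it removes the logarithm from the lower bound. Example 3 shows that a margin equal to a constant multiple of $r_n$ is not sufficient.

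(3) Like Theorem 2 of Ma and Huang (2017), the theorem concerns one particular local minimizer. It does not assert that an algorithm finds it. For global minimizers it fails; see Example 2.}

\medskip
Finally, we pass to the original coefficients, which LLL estimate by $\widetilde\theta_j=(\overline{ZZ^T})^{-1}\widetilde\alpha_j$.

\medskip
\noindent{\bf Corollary 3.6.} {\it Assume the conditions of Theorem 3.5 and $\|\overline\theta\|=O(1)$. Then (ii) holds with $\widetilde\theta_j-\theta_j^0$ in place of $\widetilde\alpha_j-\alpha_j^0$, and with $\Gamma_n$ replaced by the covariance matrix of the vector with blocks}
\[
\sqrt{m_j}\,\Sigma^{-1}\big(\overline\xi_{\G_j}-M\overline\zeta-(\overline{ZZ^T}-\Sigma)\theta_j^0\big),\qquad j=1,\dots,k.
\]

\section{Counterexamples}

One model shows the need for all three corrections. Let $n$ be even and $X\equiv1$. Let $Z=\pm1$ with $P(Z=1)=3/4$, and let the errors be standard normal and independent of the covariates. Take $\theta_i=1$ on the set $\G_1$ of odd indices and $\theta_i=-1$ on the set $\G_2$ of even indices. Then
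\[
\Sigma=1,\quad M=\tfrac12,\quad U=1-\tfrac12Z,\quad \Omega=\Psi_n=\tfrac34,\quad B_j=0,\quad b_n=2,\quad r_n=2/\sqrt n.
\]
Conditions A1--A3 hold, and so do C1--C6 of LLL. (In C2 take $\A=\{1,\dots,n\}$; the two limits are $3/4$ and $1/3$. In C3, both design columns have length $\sqrt n$, and by exchangeability the expected least squares weights are $O(1/n)$.) We take $\gamma=2$ and, except in Example 3, $\lambda=1/2$.

\medskip
{\it Example 1 (The covariance).} By Theorem 3.1, $\sqrt n(\widehat\beta-\beta)$ has limiting variance $V_n=8/3$. The formula of LLL has $\Var U=3/16$ in place of $E[U^2]=3/4$ in the error term, and gives $5/3$. By (\ref{Gamma}), $\sqrt{m_1}(\widetilde\alpha_1-\alpha_1^0)$ has limiting variance $1+\frac12\cdot\frac14\cdot\frac83=\frac43$. With $b=\sqrt{m_1/n}=2^{-1/2}$, the formula in their Theorem 3.5 gives
\[
\frac34\Big(1-\frac b3\Big)^2+\frac{4b}9\Big(\frac34+\frac{3(1-b)}{16}\Big)=\frac34-\frac b{12}\ne\frac43.
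\]

For Remark 3.1, take instead $\theta_1=\sqrt n$ and all other $\theta_i=0$. Then $n^{-1}\sum_id_i^2\to1$. By Lemma 3.2, $\sqrt n(\widehat\beta-\beta)$ converges in law to the sum of $\frac43(Z-\frac12)$ and an independent centered normal variable. This limit is skewed, so it is not normal.

\medskip
{\it Example 2 (Global minimizers).} Exchanging the coordinates $\alpha_1$ and $\alpha_2$ leaves the penalty unchanged and changes $Q$ by $(R_1-R_2)(\alpha_1-\alpha_2)$. So if $R_1<R_2$, every global minimizer has $\alpha_1\le\alpha_2$; compare Proposition 2 of Stokell et al.\ (2021). Now
\[
R_1-R_2=2+Z_1\epsilon_1-Z_2\epsilon_2+o_p(1)\toD N(2,2),
\]
so $P(R_1<R_2)$ has a positive limit. Since the true values of these two coordinates are $1$ and $-1$, no global minimizer is consistent, whatever the choice of $\lambda$.

\medskip
{\it Example 3 (The margin).} Fix $c>0$ and let $\gamma\lambda=2-c/\sqrt n$, so that $b_n>\gamma\lambda$ and $\lambda\gg\phi_n$. The oracle gap $\widehat t=\overline R_{\G_1}-\overline R_{\G_2}$ does not depend on $\lambda$. Thus Theorem 3.5, applied with $\lambda=1/2$, gives $\sqrt n(\widehat t-2)\toD N(0,4)$. On vectors equal to $u+t/2$ on $\G_1$ and $u-t/2$ on $\G_2$, the part of $Q$ that depends on $t$ is
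\[
\frac n8(t-\widehat t)^2+\frac{n^2}4p(|t|).
\]
For $n>2$ its second derivative is negative on $0<|t|<\gamma\lambda$. For $|t|\ge\gamma\lambda$ its derivative is $n(t-\widehat t)/4$. Hence, if $|\widehat t|<\gamma\lambda$, no local minimizer of $Q$ has clusters $\G_1$ and $\G_2$. The probability of this event tends to $P(N(0,4)<-c)>0$.

\bigskip
\leftline{\Large\bf References}

\begin{description}
\item Eicker, F. (1963). Central limit theorems for families of sequences of random variables. {\it Annals of Mathematical Statistics}, {\bf 34}, 439--446.

\item Frisch, R. and Waugh, F. V. (1933). Partial time regressions as compared with individual trends. {\it Econometrica}, {\bf 1}, 387--401.

\item H\'ajek, J. and \v{S}id\'ak, Z. (1967). {\it Theory of Rank Tests}. Academic Press, New York.

\item Ke, Z. T., Fan, J. and Wu, Y. (2015). Homogeneity pursuit. {\it Journal of the American Statistical Association}, {\bf 110}, 175--194.

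\item Lin, L., Lu, J. and Lin, C. (2017). Group-average and convex clustering for partially heterogeneous linear regression. arXiv preprint, November 2017.

\item Ma, S. and Huang, J. (2017). A concave pairwise fusion approach to subgroup analysis. {\it Journal of the American Statistical Association}, {\bf 112}, 410--423.

\item Panahi, A., Dubhashi, D., Johansson, F. D. and Bhattacharyya, C. (2017). Clustering by sum of norms: stochastic incremental algorithm, convergence and cluster recovery. {\it Proceedings of Machine Learning Research}, {\bf 70}, 2769--2777.

\item Shin, W. and Park, S. (2026). Sparse regression distilled from a single robust fit. arXiv:2609.23937.

\item Stokell, B. G., Shah, R. D. and Tibshirani, R. J. (2021). Modelling high-dimensional categorical data using nonconvex fusion penalties. {\it Journal of the Royal Statistical Society}, Series B, {\bf 83}, 579--611.

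\item Sun, D., Toh, K.-C. and Yuan, Y. (2021). Convex clustering: model, theoretical guarantee and efficient algorithm. {\it Journal of Machine Learning Research}, {\bf 22}(9), 1--32.

\item Xu, Z., Li, D. and Zheng, Z. (2026). Robust subgroup analysis for heterogeneous censored data. {\it Stat}, doi:10.1002/sta4.70158; arXiv:2607.11389.

\item Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. {\it Annals of Statistics}, {\bf 38}, 894--942.
\end{description}

\section{Appendix: Proofs}

Write $\delta=\widehat\beta-\beta$ and $W_i=(U_i^T,Z_i^T)^T$. The letter $C$ denotes constants that do not depend on $i$ or $n$. By A1,
\begin{equation}\label{mom}
E\|\xi_i(t)\|^2\le C(1+\|t\|^2),\qquad E\|\zeta_i\|^2\le C(1+\|d_i\|^2).
\end{equation}
We prove the three lemmas and the main theorem first.

\medskip
\noindent{\it Proof of Lemma 3.2.} Subtracting a linear function of $Z$ from $X$ does not change its least squares coefficient, so $\widehat\beta$ is the coefficient of $U$ in the regression of $Y$ on $W$. With $e_i=\epsilon_i+Z_i^Td_i$, model (\ref{model}) reads
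\[
Y_i=U_i^T\beta+Z_i^T(\Sigma^{-1}M\beta+\overline\theta)+e_i.
\]
Thus $\delta$ is the first block of $(\overline{WW^T})^{-1}\overline{We}$. Since $\sum_id_i=0$, the vector $\overline{We}$ has mean zero, and so $E\|\overline{We}\|^2\le Cn^{-2}\sum_i(1+\|d_i\|^2)=O(1/n)$. By the law of large numbers, $\overline{WW^T}\to\mathrm{diag}(\Omega,\Sigma)$ in probability. Hence $\delta=\Omega^{-1}\overline{Ue}+o_p(n^{-1/2})$, and $\Omega^{-1}\overline{Ue}=\overline\zeta=O_p(n^{-1/2})$. $\Box$

\medskip
\noindent{\it Proof of Lemma 3.3.} The terms $c_i^TZ_i\epsilon_i$, $g_i^TU_i\epsilon_i$ and $f_i$ are uncorrelated, which gives the lower bound.

Let the vector $F_i$ list the entries of $W_i\epsilon_i$, $Z_iZ_i^T-\Sigma$ and $U_iZ_i^T$, so that $L_i=w_i^TF_i$ for some nonrandom $w_i$. The $F_i$ are independent and centered, with a common covariance matrix $K$. The $\|F_i\|^2$ are uniformly integrable. Indeed, the last two blocks have a fixed law, and for the first we let $t\to\infty$ and then $x\to\infty$ in
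\[
E\big[\|W_i\epsilon_i\|^2;\|W_i\epsilon_i\|>t\big]\le\sigma^2E\big[\|W_1\|^2;\|W_1\|>x\big]+x^2E\big[\epsilon_i^2;|\epsilon_i|>t/x\big].
\]
Almost surely $F_i$ lies in the range of $K$. By the Cauchy--Schwarz inequality, with $K^+$ the Moore--Penrose inverse,
\[
L_i^2\le(w_i^TKw_i)(F_i^TK^+F_i)\le Cs_i^2\|F_i\|^2.
\]
Therefore, for each $\tau>0$,
\[
\frac1{s^2}\sum_iE\big[L_i^2;|L_i|>\tau s\big]\le C\max_iE\Big[\|F_i\|^2;\ C\|F_i\|^2>\frac{\tau^2s^2}{\max_ls_l^2}\Big]\to0,
\]
and Lindeberg's theorem applies. $\Box$

\medskip
\noindent{\it Proof of Lemma 3.4.} For small $h$, pairs from different subgroups stay in the region where $p$ is constant. Within a subgroup,
\[
\sum_{i\in\G_j}(R_i-\overline R_{\G_j})^Th_i=\frac1{m_j}\sum_{i<l\text{ in }\G_j}(R_i-R_l)^T(h_i-h_l).
\]
Expanding the squares, we find that $Q(\widehat\alpha^o+h)-Q(\widehat\alpha^o)$ equals
\[
\frac12\sum_{i=1}^n\|h_i\|^2+\sum_{j=1}^k\ \sum_{i<l\text{ in }\G_j}\Big[p(\|h_i-h_l\|_1)-\frac{(R_i-R_l)^T(h_i-h_l)}{m_j}\Big].
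\]
With $t=\|h_i-h_l\|_1$, the bracket is at least $t\{\lambda-\|R_i-R_l\|_\infty/m_j-t/(2\gamma)\}$, which is nonnegative for small $t$. $\Box$

\medskip
\noindent{\it Proof of Theorem 3.5.} Put $H_i=Z_iX_i^T-M$. By (\ref{model}),
\begin{equation}\label{dec}
R_i=\Sigma\theta_i-M\delta+\eta_i,\qquad\text{where }\ \eta_i=\xi_i-H_i\delta.
\end{equation}

(i) Let $S$ range over the $n$ singletons and the $k$ subgroups, and put $D=\max_S\|\sum_{i\in S}\eta_i\|_1$. Each index lies in two of these sets, so (\ref{mom}) and A2 give
\[
E\max_S\Big\|\sum_{i\in S}\xi_i\Big\|^2\le\sum_SE\Big\|\sum_{i\in S}\xi_i\Big\|^2=2\sum_{i=1}^nE\|\xi_i\|^2=O(m^2r_n^2).
\]
The same calculation for the $H_i$ gives $O(n)$, and $\delta=O_p(1)$. Hence $D/m=O_p(r_n)$, and with probability tending to one
\[
2D/m<\min(\lambda,\ b_n-\gamma\lambda).
\]
The common term $M\delta$ in (\ref{dec}) cancels from differences. On this event, therefore, for $i,l\in\G_j$ and $j'\ne j$,
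\[
\|R_i-R_l\|_\infty\le2D<m_j\lambda,\qquad
\|\overline R_{\G_j}-\overline R_{\G_{j'}}\|_1\ge b_n-2D/m>\gamma\lambda.
\]
The subgroup means are thus distinct, and Lemma 3.4 proves (i).

(ii) By (i) we may replace $\widetilde\alpha_j$ by $\overline R_{\G_j}$, and by scaling we may take $\|{\bf a}_n\|=1$. Put $c_i=a_j/\sqrt{m_j}$ for $i\in\G_j$. Then $\sum_i\|c_i\|^2=1$, so $E\|\sum_ic_i^TH_i\|^2\le C$ and $\|\sum_ic_i\|\le\sqrt n$. By (\ref{dec}) and Lemma 3.2, the sum in (ii) is
\begin{equation}\label{lin}
\sum_{i=1}^nc_i^T(R_i-\Sigma\theta_i)=\sum_{i=1}^nL_i+o_p(1),\qquad L_i=c_i^T\xi_i-\overline c^{\,T}M\zeta_i.
\end{equation}
These $L_i$ have the form required in Lemma 3.3, with $s^2={\bf a}_n^T\Gamma_n{\bf a}_n$. By that lemma $s$ is bounded away from zero, so the remainder is $o_p(s)$. Finally, $s_i^2$ is constant on each subgroup, so $\max_is_i^2/s^2\le1/m\to0$. Lemma 3.3 proves (ii). $\Box$

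\medskip
\noindent{\it Proof of Theorem 3.1.} Fix a unit vector $u$. The matrices $V_n^{-1/2}$ are bounded, since $V_n\ge\sigma^2\Omega^{-1}$. The variances of $L_i=n^{-1/2}u^TV_n^{-1/2}\zeta_i$ sum to one, and by (\ref{mom}) they tend to zero uniformly. Lemmas 3.2 and 3.3 and the Cram\'er--Wold device give the first assertion.

For the second, $\sum_{i\in\A}t_i=0$ yields
\[
\widehat{\overline\theta}_\A-\overline\theta_\A=\big((\overline{ZZ^T})_\A\big)^{-1}\Big(\frac1{|\A|}\sum_{i\in\A}\xi_i(t_i)-(\overline{ZX^T})_\A\delta\Big).
\]
Both terms in the last bracket are $O_p(|\A|^{-1/2})$. By the law of large numbers and Lemma 3.2, $\sqrt{|\A|}(\widehat{\overline\theta}_\A-\overline\theta_\A)=J_n+o_p(1)$. The lower bound in Lemma 3.3 gives $\Pi_n\ge\sigma^2\Sigma^{-1}$. So $u^T\Pi_n^{-1/2}J_n$ is a sum as in that lemma, with $s=1$ and
\[
s_i^2\le C\,1_{\{i\in\A\}}\frac{1+\|t_i\|^2}{|\A|}+C\,\frac{1+\|d_i\|^2}{n}.
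\]
This tends to zero uniformly in $i$, and we conclude as before. $\Box$

\medskip
\noindent{\it Proof of Corollary 3.6.} Put $\Delta_j=\overline R_{\G_j}-\overline{ZZ^T}\theta_j^0$ and $T({\bf a})=\sum_j\sqrt{m_j}\,a_j^T\Delta_j$. For any bounded nonrandom sequence ${\bf a}$, (\ref{lin}) gives
\[
T({\bf a})=\sum_{i=1}^nL_i^*+o_p(1),\qquad L_i^*=L_i-\frac1n\sum_{l=1}^nc_l^T(Z_iZ_i^T-\Sigma)\theta_l.
\]
The variance of $\sum_iL_i^*$ is $O(1+\max_i\|\theta_i\|^2)$. This is $o(n)$, because $m\max_i\|\theta_i\|^2\le\sum_i\|\theta_i\|^2=O(n)$. Hence $T({\bf a})=o_p(\sqrt n)$.

Now take $\|{\bf a}_n\|=1$. With probability tending to one, the sum to be studied equals $\sum_j\sqrt{m_j}\,a_j^T(\overline{ZZ^T})^{-1}\Delta_j$. Replacing $(\overline{ZZ^T})^{-1}$ by $\Sigma^{-1}$ changes it by $d_Z^2$ terms. Each is an entry of $(\overline{ZZ^T})^{-1}-\Sigma^{-1}=O_p(n^{-1/2})$ times $T({\bf a})$ for some nonrandom $\|{\bf a}\|\le1$, and so is $o_p(1)$. What remains is $T$ evaluated at $(\Sigma^{-1}a_j)_{j\le k}$. The coefficients of the $L_i^*$ are constant on subgroups, so Lemma 3.3 applies exactly as in the proof of Theorem 3.5(ii). $\Box$

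\end{document}
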